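# Relays Determine the Complexity of Decentralized MDPs with Sparse Interactions

Claude

*Autonomous unpublished manuscript*

**Keywords:** decentralized planning, interaction areas, computational complexity, interactive proofs

## Abstract

Agents that are coupled only when they meet, and that share everything they know when they do, appear to face a much simpler problem than a general decentralized team. Melo and Veloso formalized such teams as Dec-SIMDPs, left their complexity open, and conjectured that it is tied to that of single-agent POMDPs. We determine the complexity of near-optimal planning for every fixed interaction architecture. In the absence of a random signal seen by all agents, the answer depends on a single pattern, which we call a relay. Every nonempty architecture without a relay is PSPACE-complete, however many agents it has. Every architecture with a relay is NEXP-complete, even if one only has to tell certain success from almost certain failure. The lower bound rests on a new result about interactive proofs: two provers capture NEXP even when their questions are independent coin tosses and each question is disclosed to the other prover one round late. We also show that a shared random signal makes every nonempty architecture NEXP-complete.

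## 1 Introduction

Finite-horizon planning is PSPACE-complete for one partially informed agent [20] and NEXP-complete for two [8]. Much of the research on decentralized planning looks for realistic structure that closes this gap.

Melo and Veloso [16], building on [23], proposed a structure taken from mobile robotics. Robots move independently, except in designated *interaction areas* such as doorways. There they may affect one another, and they may also communicate without limit. The resulting model is the decentralized sparse-interaction MDP (Dec-SIMDP). Section 5 of [16] poses its worst-case complexity as an open problem and conjectures a connection with single-agent partially observable models.

The conjecture is plausible. The usual hardness proofs give two agents correlated inputs and compare their answers, while keeping each ignorant of the other's input. In a Dec-SIMDP, agents cannot be coupled without being able to exchange their entire histories.

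We show that the answer depends on who can meet whom. Suppose that robots patrol consecutive stretches of a corridor, so that only neighbors meet. With four robots, near-optimal planning is as hard as a POMDP and no harder. With five, it is as hard as a general Dec-POMDP. The middle robot can then carry news between its two neighbors, each of which also deals with someone else, and the news arrives slightly out of date.

This paper makes three contributions.

- We classify all fixed architectures, including those whose interactions involve more than two agents (Theorem 3.2).
- We give a polynomial-space planner for every architecture without a relay (Theorem 4.1). It needs no bound on the number or the strength of the interactions.
- We prove that public-coin games with a delay of one round capture NEXP (Theorem 4.3). The same games lie in PSPACE both with no delay and with no communication at all.

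## 2 Decision-Theoretic Model

We begin with the model, the information available to the agents, and the computational problem.

### 2.1 Dec-SIMDPs

An *architecture* on agents $1,\dots,N$ is a family $\mathcal K$ of sets of agents, each of size at least two. It lists the sets that are able to interact.

**Definition 2.1.** A *Dec-SIMDP on* $\mathcal K$ consists of:

- finite state and action spaces $\mathcal X_k$ and $\mathcal A_k$ for each agent $k$, an initial joint state, and a horizon $H$;
- an *interaction area* $\mathcal X^I_K\subseteq\mathcal X_K=\prod_{k\in K}\mathcal X_k$ for each $K\in\mathcal K$;
- transition probabilities $\mathsf P_G(x_G,a_G,y_G)$ and rewards $r_G(x_G,a_G)\in[-1,1]$ for each nonempty set $G$ of agents.

A set $K\in\mathcal K$ is *active* when $x_K\in\mathcal X^I_K$. Merging active sets that overlap partitions the agents into *groups*; an agent in no active set is a group by itself. Each group $G$ moves according to $\mathsf P_G$, independently of the other groups, and contributes $r_G$ to the team's reward.

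We write $\mathcal X$ for the joint state space. Areas, transitions and rewards may depend on time. This amounts to taking the shared state component $\mathcal X_0$ of [16] to be deterministic; Section 4.4 treats a random one. An area may be any subset of $\mathcal X_K$, so we do not impose the conditions on its shape in [16, Definition 3.3].

### 2.2 Information and Policies

As stipulated after Definition 3.5 of [16], interacting agents communicate freely. They therefore share their memories as well as their current states.

The *causal past* of agent $k$ at time $t$ is the smallest set of agent–time pairs that contains $(k,t)$ and has the following closure property. With $(l,s)$, it contains $(l,s-1)$ if $s>0$, and it contains $(l',s)$ for every $l'$ in the group of $l$ at time $s$. The agent's *view* is the state trajectory restricted to its causal past.

A policy maps each agent's views to actions. Randomization, even shared in advance, does not help, since one can fix the best seed. We write $V^*$ for the optimal expected total reward.

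### 2.3 The Planning Problem

For a fixed architecture $\mathcal K$, the promise problem $\mathrm{Plan}(\mathcal K)$ is as follows. The input is a Dec-SIMDP on $\mathcal K$ given by rational tables, a threshold $v$ and an accuracy $\varepsilon$, with $H$ and $1/\varepsilon$ in unary. The task is to distinguish $V^*\ge v$ from $V^*\le v-\varepsilon$.

## 3 Relays in Interaction Architectures

We now identify the feature of an architecture that governs its complexity.

**Definition 3.1 (Relay).** The *boundary* $\partial K$ of $K\in\mathcal K$ is the set of agents of $K$ that also belong to some $J\in\mathcal K$ with $J\not\subseteq K$. A *relay* is a pair $K_1,K_2\in\mathcal K$ such that
$$K_1\cap K_2\ne\emptyset,\qquad \partial K_1\not\subseteq K_2,\qquad \partial K_2\not\subseteq K_1 .$$

In a relay, an agent of $K_1\cap K_2$ can carry information between two agents that both have outside contacts.

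**Theorem 3.2.** *For every fixed architecture $\mathcal K$, the problem $\mathrm{Plan}(\mathcal K)$ is*

1. *in P, if $\mathcal K$ is empty;*
2. *PSPACE-complete, if $\mathcal K$ is nonempty and has no relay;*
3. *NEXP-complete, if $\mathcal K$ has a relay.*

*Proof.* An empty architecture gives independent MDPs. Membership in NEXP always holds, since a policy can be guessed and evaluated in exponential time. The remaining claims are Theorems 4.1 and 4.4. □

If all interactions are pairwise, $\mathcal K$ is a graph. It has a relay exactly when it contains a cycle or a path on five vertices. Table 1 lists some cases. A family is *laminar* if any two of its members are nested or disjoint.

*Table 1: Examples of the classification.*

| Architecture | Complexity |
|---|---|
| Any nonempty laminar family | PSPACE-complete |
| A star, or two stars with adjacent centers | PSPACE-complete |
| A line of four agents | PSPACE-complete |
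| A line of five agents | NEXP-complete |
| A triangle | NEXP-complete |
| $\{1,2\},\{2,3\},\{1,2,3\}$ | NEXP-complete |

An architecture without a relay consists of a central hierarchy with smaller hierarchies attached to it.

**Theorem 3.3.** *Let $\mathcal K$ be nonempty and connected, with no relay. It has an inclusion-maximal member $K_0$ such that the following hold, where $K$ ranges over the other maximal members and $K^\circ=K\setminus K_0$.*

*(a) $K\cap K_0=\partial K\neq\emptyset$, and the sets $K^\circ$ are pairwise disjoint.*

*(b) A member of $\mathcal K$ that meets $K^\circ$ is either $K$ or a subset of $K^\circ$. Those subsets form a laminar family.*

*(c) The nonempty sets $J\cap K_0$, for $J\in\mathcal K$, form a laminar family.*

*Proof.* See Appendix A.1. □

We call $K_0$ the *core* and the sets $K^\circ$ the *outposts*.

## 4 Planning in Dec-SIMDPs

This section presents the upper and lower bounds with the main idea of each. Complete proofs are in Appendix A.

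### 4.1 Planning without Relays

**Theorem 4.1.** *If $\mathcal K$ has no relay, a polynomial-space algorithm computes $V^*$ to within $\varepsilon$. It also computes the action of a fixed $\varepsilon$-optimal policy at any given view.*

*Proof.* We outline the argument of Appendix A.2. Between two meetings of a set of core agents, its subteams run independently. One subteam can then plan against a small sample of another's trajectories.

An outpost may stay away through many such meetings, so the planner must remember its plan, which is exponentially large. We show that it suffices to use plans with names of polynomial length. This is possible because the rest of the team depends on an outpost's absence only through its duration, its first and last states, and its reward. □

The planner runs in singly exponential time, although there are doubly exponentially many policies.

### 4.2 Games with a One-Round Delay

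The following game isolates what a relay makes possible.

**Definition 4.2.** A *lagged game* has $T$ rounds and is specified by a Boolean circuit. The questions $q_1,\dots,q_T$ are independent uniform bit strings. The answer $a_t$ is a bit string that may depend on
$$q_1,\dots,q_{t-2}\quad\text{and}\quad q_t .$$
The *value* is the largest achievable probability that the circuit accepts $(q_1,a_1,\dots,q_T,a_T)$.

One can picture two provers answering in turn. Each knows the whole past except the other's latest turn.

**Theorem 4.3.** *It is NEXP-hard to distinguish lagged games of value $1$ from lagged games of value at most $1/2$.*

*Proof.* See Appendix A.3. The witness is a multilinear polynomial, whose variables are fixed at random one per round. In each round, a prover reports the current polynomial on a random line. The next prover must report on the restricted polynomial before learning that line. This ties each polynomial to its predecessor, and hence ties the last one to a witness chosen before play began. □

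If $a_t$ may also depend on $q_{t-1}$, backward induction computes the value in polynomial space. If $a_t$ may depend only on the questions so far that have the parity of $t$, Lemma A.1 approximates the value in polynomial space. The hardness therefore comes from information that is shared late.

### 4.3 Planning with Relays

**Theorem 4.4.** *Consider Dec-SIMDPs on $\mathcal K$ with rewards in $\{0,-1\}$, together with an integer $\kappa$ in unary. If $\mathcal K$ has a relay, it is NEXP-hard to distinguish the following cases:*

- *some policy never receives a penalty;*
- *every policy receives a penalty with probability at least $1-e^{-\kappa}$.*

*For every nonempty $\mathcal K$, the same problem is PSPACE-hard.*

*Proof.* See Appendix A.4. A courier shuttles between two players, which reproduces the information pattern of a lagged game. The transcript is too long to store in a state, so each player is checked by an auditor that occasionally picks a secret clause. The auditor meets the player only when a literal of that clause is satisfied. A violation is thus detected without any meeting, and free communication cannot give the secret away. □

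### 4.4 Discounting and Shared Randomness

Theorem 3.2 also holds for the infinite-horizon discounted criterion of [16], with $1/(1-\gamma)$ in unary. For the upper bounds, truncate at a polynomial horizon and absorb $\gamma^t$ into the rewards. For the lower bounds, put the clock in the local states, let all agents idle after time $H$, and take $\gamma=1-1/H$. Each penalty keeps at least a quarter of its size.

Finally, suppose that $\mathcal X_0$ is an uncontrolled Markov chain that all agents observe and on which transitions may depend. The empty architecture remains in P, but the intermediate case disappears.

**Theorem 4.5.** *With a random shared component, $\mathrm{Plan}(\mathcal K)$ is NEXP-complete for every nonempty $\mathcal K$.*

*Proof.* See Appendix A.5. □

## 5 Related Work

Bernstein et al. [8] proved that Dec-MDPs are NEXP-complete, and Rabinovich et al. [21] extended the hardness to approximation. Transition-independent Dec-MDPs are NP-complete [13], but several mild relaxations of independence restore the full complexity [3]. Those reductions do not require coupled agents to share their histories. The recent semi-decentralized model of [2] has state-dependent communication, and it is NEXP-hard because it contains all Dec-POMDPs. DeWeese and Qu [9] study a metric relative of the Dec-SIMDP and bound the loss of particular policies in terms of a visibility radius. We know of no earlier classification for the model of [16].

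Sharing all information at each meeting is known in verification as causal memory. Control against an adversary over an unbounded horizon is decidable for series-parallel and tree architectures [10, 11], and undecidable with six processes [12]. Our setting is stochastic and synchronous, so the absence of a meeting carries information.

Aaronson, Impagliazzo and Moshkovitz [1] showed that, in one round, several provers with independent questions are no stronger than one. Lemma A.1 is their sampling algorithm, adapted to sequential problems. Theorem 4.3 shows that independent questions recover all of NEXP [6] once they are disclosed with a delay. Asadi et al. [5] show that multi-prover proofs tolerate a bounded amount of leakage between provers. In our games everything leaks, and only its timing is restricted.

Our protocol uses the sum-check method [15]. Interleaving sum-check with random folding, and analyzing the folding through lists of nearby codewords, are ideas from proximity testing; see [4, 7]. There the verifier is given oracles, whereas here the delay must enforce the commitment. We also use the hidden-clause idea of [20], dynamic programming over common information [17], sparse strategies from the minimax theorem [14], and the idea of summarizing an agent by its influence on others [18].

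## 6 Conclusion

For near-optimal planning without shared randomness, the connection with POMDPs conjectured by Melo and Veloso holds for every architecture without a relay. Unless PSPACE equals NEXP, it fails for every other architecture. The criterion can be checked from the list of sets of agents that can meet.

The exponent in our space bound depends on the architecture, and it would be useful to know when this dependence can be removed. We have also not classified exact planning on architectures without relays, or the variant in which interacting agents see each other's states but cannot exchange memories.

## A Proofs

### A.1 Proof of Theorem 3.3

A non-maximal member of $\mathcal K$ equals its own boundary. Since there is no relay, the non-maximal members form a laminar family. This proves the theorem if there is only one maximal member, so suppose there are several.

The boundary of a maximal member consists of its agents that lie in another maximal member. It is nonempty by connectedness. If distinct maximal members $K,K'$ intersect, then $K\cap K'\subseteq\partial K\cap\partial K'$. As they are not a relay, we may assume $\partial K\subseteq K'$, and then $\partial K=K\cap K'\subseteq\partial K'$. The boundaries of maximal members are therefore laminar. By connectedness, one of them, $B$, contains all the others.

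Say that $J\in\mathcal K$ *straddles* a maximal $K$ if $J\subsetneq K$ and $J$ meets both $\partial K$ and $K\setminus\partial K$. In that case take $k\in J\cap\partial K$. No other maximal member contains $J$. Hence every other maximal $K'$ containing $k$ satisfies
$$\partial K'\subseteq J. \tag{1}$$
It follows that $\partial K=B$. Otherwise, applying (1) to a $K'$ with boundary $B$ would give $B\subseteq K\cap K'\subseteq\partial K$, a contradiction.

Suppose that $J$ and $J'$ straddle distinct maximal members $K$ and $K'$. By (1), both contain $B$, so they are nested. This is impossible, because $J$ has an agent outside $K'$ and $J'$ has an agent outside $K$. Thus at most one maximal member is straddled. Choose $K_0$ with boundary $B$, taking the straddled member if there is one.

For any other maximal $K$ we have $\partial K\subseteq B\subseteq K_0$, which gives (a). A member meeting $K^\circ$ lies in $K$ and does not straddle it, which gives (b). For (c), it remains to compare a non-maximal $J\subseteq K_0$ with a boundary $\partial K$ that it meets. Since $J,K$ is not a relay, either $\partial K\subseteq J$ or $J\subseteq K\cap K_0=\partial K$. □

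### A.2 Proof of Theorem 4.1

Connected components can be solved separately, so we use the structure in Theorem 3.3.

We consider control problems whose trajectories, including the decisions made, have polynomial length. Their probabilities are computable in polynomial space, given oracles for the policy and the initial law. Call such a problem *solvable* if a deterministic polynomial-space algorithm does the following. Given $1/\delta$ in unary and an oracle for a payoff $f$ from trajectories to $[-1,1]$, it evaluates a fixed policy that maximizes $\mathbb E f$ to within $\delta$. A process without decisions is trivially solvable.

Oracle values are recomputed when needed. Payoffs passed to subroutines are rounded to polynomially many bits, and we absorb the rounding error into $\delta$.

**Lemma A.1.** *A fixed number of solvable problems, run independently and without exchanging information, form a solvable problem.*

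*Proof.* By induction it suffices to treat two. Let $(\pi_1^*,\pi_2^*)$ be optimal, and let the first problem's trajectories have $\ell$ bits. By Hoeffding's inequality and a union bound, there is a list $\omega^1,\dots,\omega^m$ of trajectories of the second problem, with $m=O(\ell/\delta^2)$, such that
$$\Big|\frac1m\sum_i f(\omega,\omega^i)-\mathbb E_{\pi_2^*}f(\omega,\cdot)\Big|\le\delta\qquad\text{for all }\omega .$$
Let $\pi_1$ be $\delta$-optimal for the empirical average. Then $(\pi_1,\pi_2^*)$ is $3\delta$-optimal. Let $\pi_2$ be $\delta$-optimal for the payoff $\omega'\mapsto\mathbb E_{\pi_1}f(\cdot,\omega')$. Then $(\pi_1,\pi_2)$ is $4\delta$-optimal.

The algorithm enumerates all lists, evaluates the resulting pairs of policies by summing over trajectories, and keeps the best list. □

Suppose that $K$ is active at time $s$, or that $s=-1$. The ensuing *excursion* of $K^\circ$ is its trajectory from time $s+1$ until $K$ is next active, or until the horizon. A *plan* is a policy for $K^\circ$ running alone from time $s+1$.

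An outpost is *commanded* if each excursion follows a plan selected by its group at time $s$ from a set of *named* plans. Names must have polynomial length, and a plan must be computable from its name in polynomial space. We take the state of a commanded outpost to be the current name together with the excursion so far. This state evolves without decisions while $K$ is inactive. It is observed and reset when $K$ is active.

Let $\mathcal L$ be the laminar family of Theorem 3.3(c), together with the singletons of the core. For $S\in\mathcal L$, let $\Gamma_S$ be the problem formed by $S$ and the outposts with $\partial K\subseteq S$, keeping the interaction sets contained in these agents.

**Lemma A.2.** *If the outposts are commanded, then $\Gamma_S$ is solvable from any starting time and any initial law that is a product over its core agents and outposts.*

*Proof.* We use induction on $|S|$. Let $S_1,\dots,S_c$ be the maximal proper subsets of $S$ in $\mathcal L$. Call a time a *reunion* if some $J$ with $J\cap K_0=S$ is active. If $S$ is a singleton, call every time a reunion. Between reunions, $\Gamma_S$ evolves as independent runs of $\Gamma_{S_1},\dots,\Gamma_{S_c}$ and of the outposts with $\partial K=S$.

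At a reunion, the agents of $S$ share a view $h$, to which we append their past decisions. It determines the trajectory so far, apart from unfinished excursions. The conditional law of those excursions does not depend on the policy. Let $V(h)$ be the optimal conditional expectation of $f$.

Fix $h$ and the group's decision $d$, consisting of actions and names. Let $\mu$ be the law of the next state $z$ of $\Gamma_S$. Let $\theta(z)$ list the core states in $z$ and the first state of each excursion in $z$. In the product formula for a trajectory's probability, an unfinished excursion shares a factor with other unknowns only through its first state. Hence
$$\mu(z)=\psi(\theta(z))\prod_K\varphi_K(z_K)$$
for some nonnegative functions $\psi$ and $\varphi_K$.

Define a product law $\nu$ as follows. Core states are uniform. Each first state is uniform over those with positive $\varphi_K$-mass. Given its first state, $z_K$ has law proportional to $\varphi_K$. Since $\theta$ takes at most $|\mathcal X|$ values, $\mu/\nu\le|\mathcal X|$.

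Start the independent runs from $\nu$, under policies $\sigma_1,\dots,\sigma_c$. Let $F=V(h')$ if they reach a first reunion, with view $h'$. Otherwise let $F$ be the payoff of the completed trajectory. Impossible views are given value zero. Every agent of $S$ attends every reunion, so continuations from different $h'$ can be chosen separately. Therefore
$$V(h)=\max_d\ \max_{\sigma_1,\dots,\sigma_c}\ \mathbb E\Big[\frac{\mu(z)}{\nu(z)}\,F\Big]. \tag{2}$$
The period before the first reunion has the same form, with $\mu=\nu$ equal to the initial law.

We evaluate (2) recursively, enumerating $d$. By Lemma A.1 and the induction hypothesis, the inner maximum can be attained to within $\eta$ using polynomial space beyond the calls for $F$. The errors add up to $O(H\eta)$, so a value of $\eta$ of order $\delta/H$ suffices.

Each call for $F$ moves to a later time, so the recursion has depth at most $H+1$. The laws $\mu$ and $\nu$ are computed directly from $h$, $d$ and the initial law, so their bit lengths do not compound with this recursion. Since $\mathcal L$ has constant depth, the total space is polynomial. □

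The same proof applies to any laminar architecture with no outposts, after adding the whole agent set to $\mathcal L$ if necessary. By Theorem 3.3(b), an outpost running alone is therefore solvable. We use this to define the named plans.

Fix $K$ and $s$, and run $K^\circ$ alone from a uniform state at time $s+1$. For a trajectory $\xi$ of this run and a state path $p$ of $\partial K$, let $\tau$ be the first time $t>s$ with $(\xi_t,p_t)\in\mathcal X^I_K$, or $\infty$ if there is none. A *test* is one of the following functions of $\xi$, indexed by $y,p,t,x$:
$$\pm\mathbf 1[\xi_{s+1}=y,\ \tau=t,\ \xi_t=x],\qquad \pm\mathbf 1[\xi_{s+1}=y]\,\frac{\text{reward of }K^\circ\text{ before }\tau}{NH}.$$
A name is a list of $m$ tests. It denotes the $\delta$-optimal plan that our algorithm computes for their average.

**Lemma A.3.** *For a suitable polynomial $m$ and every plan $\sigma$, there is a mixture of named plans under which every test has expectation within $3\delta$ of its expectation under $\sigma$.*

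*Proof.* Let $\phi$ be any convex combination of tests. By Hoeffding's inequality and a union bound over trajectories, some average of $m$ tests is uniformly within $\delta$ of $\phi$. The plan $\sigma'$ with that name satisfies $\mathbb E_{\sigma'}\phi\ge\mathbb E_\sigma\phi-3\delta$. By the minimax theorem, a single mixture satisfies this inequality for all tests. The tests are closed under negation. □

**Lemma A.4.** *Requiring all outposts to be commanded lowers the optimal value by $O(\delta N^2H^3|\mathcal X|^2)$.*

*Proof.* Fix a deterministic policy $\pi$, an outpost $K^\circ$ and a time $s$. For each view $h$ held by $K$ when it is active at time $s$, the policy determines a plan $\sigma_h$. For $s=-1$, take $h$ to be empty.

Define $\pi'$ as follows. After $h$, the outpost follows a named plan drawn from the mixture for $\sigma_h$. Suppose that the excursion starts in $y$ and ends at time $t$ in $x$, while $\partial K$ follows $p$. Draw a substitute excursion from the law under $\sigma_h$, conditioned on $\xi_{s+1}=y$, $\tau=t$ and $\xi_t=x$. If that event is impossible, keep the true excursion. Every agent whose view includes the meeting at time $t$ overwrites the excursion with the substitute and then applies $\pi$. All other behavior is unchanged.

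These draws can be made in advance, in tables indexed by $h$ and by $(h,y,p_{\le t},t,x)$. Anyone who knows of the meeting knows these indices, and no agent outside $K^\circ$ sees the excursion in any other way. Thus $\pi'$ is a valid randomized policy.

Let $\omega$ consist of the trajectory up to time $s$, the state $y$, and the run that the other agents would have if $K$ never became active again. It has the same law under $\pi$ and $\pi'$, and it determines $p$. Given $\omega$, the excursion is an isolated run from $y$, stopped at $\tau$.

Call the pair $(t,x)$, or the event $\tau=\infty$, the *outcome*. Given $\omega$, Lemma A.3 shows that the two laws of the outcome are within $6\delta H|\mathcal X|^2$ in $\ell_1$. It also shows that the expected rewards of $K^\circ$ before $\tau$ differ by at most $3\delta NH|\mathcal X|$.

Now fix $\omega$ and an outcome that is possible under $\pi$. If $\tau$ is finite, the substitute has the law that the true excursion has under $\pi$. Later play depends on the excursion only through the outcome and the views. All remaining rewards therefore have the same conditional expectation under both policies. Their total is at most $NH$ in absolute value, so $\pi'$ loses at most $9\delta NH^2|\mathcal X|^2$.

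Fix the best tables to make $\pi'$ deterministic. Repeat for each of the at most $N(H+1)$ pairs $(K,s)$. Earlier replacements are preserved, because every other plan used by $\pi'$ is one that $\pi$ uses after some view. □

To prove the theorem, choose $\delta$ so that the loss in Lemma A.4 is at most $\varepsilon/2$. Enumerate the initial names, and apply Lemma A.2 to $\Gamma_{K_0}$ with accuracy $\varepsilon/(2NH)$ and payoff equal to the total reward divided by $NH$. □

### A.3 Proof of Theorem 4.3

**Arithmetization.** We reduce from the following NEXP-complete problem [19, 8]. We are given a set $\Sigma$ of $d$ tiles, the allowed horizontal and vertical pairs, a tile $\sigma_0$, and $\ell$ in unary. We must decide whether the $2^\ell\times2^\ell$ square can be tiled with $\sigma_0$ at the origin.

Put
$$n=2\ell,\qquad M=2^n,\qquad D=2d+2,\qquad \theta=\frac1{8n},\qquad \eta=\frac{\theta^2}{2}.$$
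Take a field $\mathbb F$ of characteristic two, with elements of polynomial length and $|\mathbb F|\ge24(M+D+n)/(\eta^2\theta)$. Regard $\Sigma$ as a subset of $\mathbb F$.

Number the squares row by row, and identify each number with its binary expansion $b\in\{0,1\}^n$. Then $z^b=\prod_i(1-b_i+b_iz^{2^{i-1}})$ is multilinear in $b$. Let $e_\to,e_\leftarrow,e_\uparrow,e_\downarrow$ indicate that $b$ has a neighbor in the given direction. Each is one minus a product of $\ell$ literals. Let $\chi_\to,\chi_\uparrow$ be bivariate polynomials, of degree less than $d$ in each variable, that vanish on $\Sigma^2$ exactly at the allowed pairs. For $p\in\mathbb F^3$, set
$$\begin{aligned}
\psi_0&=\textstyle\prod_{\sigma\in\Sigma}(p_1-\sigma), & \psi_1&=(p_1-\sigma_0)\textstyle\prod_i(1-b_i),\\
\psi_2&=z\,e_\to p_2-e_\leftarrow p_1, & \psi_3&=z^{2^\ell}e_\uparrow p_3-e_\downarrow p_1,\\
\psi_4&=e_\to\chi_\to(p_1,p_2), & \psi_5&=e_\uparrow\chi_\uparrow(p_1,p_3),
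\end{aligned}$$
and let $\Psi(z,b,p)=z^b\sum_{i=0}^5z^{2Mi}\psi_i$. This can be evaluated in polynomial time at any $b\in\mathbb F^n$.

For a multilinear $P:\mathbb F^n\to\mathbb F^3$, consider
$$\sum_{b\in\{0,1\}^n}\Psi(z,b,P(b)). \tag{3}$$
This is a polynomial in $z$ of degree less than $12M$, and its six parts use disjoint powers of $z$. It is identically zero exactly when $P_1$ is a valid tiling and $P_2,P_3$ give the right and upper neighbors wherever these exist. Also, $\Psi(z,b,P(b))$ has degree at most $D$ in each $b_i$.

**The protocol.** Draw the following independently and uniformly:

- $y^0\in\mathbb F$;
- $y^s=(y^s_{s+1},\dots,y^s_n)\in\mathbb F^{n-s}$ for $1\le s\le n$;
- $\lambda_1,\dots,\lambda_{n-1}\in\mathbb F$.

The messages are $g_{s,j}$ for $1\le j<n$ and $0\le s\le j$, together with $g_{n,n}$. Each $g_{0,j}$ is a univariate polynomial of degree at most $D$. The others are affine maps $\mathbb F\to\mathbb F^3$. The honest messages are
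$$g_{0,j}(X)=\sum_{b\in\{0,1\}^{n-j}}\Psi\big(y^0,(\lambda_{<j},X,b),P(\lambda_{<j},X,b)\big),\qquad g_{s,j}(X)=P(\lambda_{<j},X,y^s_{>j}).$$

Put $c_{0,1}=0$, and $c_{s,j}=g_{s,j-1}(\lambda_{j-1})$ for $j\ge2$ and $s<j$. For $j<n$, *check $j$* requires
$$g_{0,j}(0)+g_{0,j}(1)=c_{0,j},\qquad g_{s,j}(y^s_j)=c_{s,j}\quad(1\le s<j).$$
Let $\mathcal Q_j$ be the set of multilinear maps to $\mathbb F^3$ in the variables $X_j,\dots,X_n$. Say that $Q\in\mathcal Q_j$ *fits at stage $j$* if checks $1,\dots,j-1$ pass and
$$\sum_{b\in\{0,1\}^{n-j+1}}\Psi\big(y^0,(\lambda_{<j},b),Q(b)\big)=c_{0,j},\qquad Q(y^s_{\ge j})=c_{s,j}\quad(1\le s<j). \tag{4}$$
The circuit accepts if $g_{n,n}$ fits at stage $n$. If a tiling exists, the honest messages are always accepted.

**Scheduling.** Number the rounds $0,\dots,n$. Let $q_t=(y^t,\lambda_{t-1})$, omitting $\lambda_{t-1}$ for $t\le1$. Message $g_{j,j}$ is sent in round $t=j$. For $s<j$, message $g_{s,j}$ is sent in the round $t\in\{j-2,j-1\}$ that has the parity of $s$.

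In each case the sender knows $y^s$ and $\lambda_{\le t-3}$. It sends the message as a polynomial in $X$ and in the at most four variables $\lambda_{t-2},\dots,\lambda_{j-1}$. The degree in each variable is at most $D$ for $s=0$, and at most $1$ otherwise. The circuit substitutes the true values. Honest play is thus possible, with answers of polynomial length.

Write $Z_j=(\lambda_{<j},y^0,\dots,y^{j-1})$, and let $Z_j^-$ be $Z_j$ without $y^{j-1}$. Under every strategy,
$$g_{s,j}\text{ is a function of }Z_j\text{ for }s<j,\qquad g_{j,j}\text{ is a function of }(Z_j^-,y^j). \tag{5}$$

**Soundness.** Suppose that there is no tiling. We use only (5) and the following fact.

**Lemma A.5.** *Let $1/\alpha$ be an integer. A family of events of probability at least $\alpha$, whose pairwise intersections have probability at most $\alpha^2/2$, has fewer than $2/\alpha$ members.*

*Proof.* By Bonferroni's inequality, the union of $2/\alpha$ such events would have probability greater than $2-1=1$. □

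For $Q\in\mathcal Q_j$, define
$$w_j(Q)=\Pr_{y^j}\big[g_{j,j}=Q(\cdot,y^j)\big],\qquad L_j=\{Q\in\mathcal Q_j:w_j(Q)\ge\eta\}.$$
By (5), these depend only on $Z_j^-$. By the Schwartz–Zippel lemma, the events for two distinct maps $Q$ intersect with probability at most $n/|\mathbb F|$. Lemma A.5 and Bonferroni's inequality give
$$|L_j|<2/\eta,\qquad \sum_{Q\in L_j}w_j(Q)\le1+\theta. \tag{6}$$

Let $\Phi_j$ be the largest $w_j(Q)$ among maps that fit at stage $j$, or $0$ if none fits. Since $y^n$ is empty, $\Phi_n$ is the indicator of acceptance. The list $L_1$ does not depend on $y^0$, and (3) is a nonzero polynomial for each of its members. Hence
$$\mathbb E\Phi_1\le\eta+\frac2\eta\cdot\frac{12M}{|\mathbb F|}\le4\theta .$$
It remains to prove that $\mathbb E\Phi_{j+1}\le\mathbb E\Phi_j+4\theta$, since then $\mathbb E\Phi_n\le4n\theta=1/2$.

Fix $Z_j$. Assume that checks $1,\dots,j$ pass, since otherwise $\Phi_{j+1}=0$. For $R\in\mathcal Q_{j+1}$ and $\lambda\in\mathbb F$, put
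$$v_\lambda(R)=\Pr_{y^j}\big[g_{j,j}(\lambda)=R(y^j)\big].$$
Call $R$ *$\lambda$-admissible* if, with $\lambda_j=\lambda$, it satisfies the equations (4) of stage $j+1$ for $s=0,\dots,j-1$. This condition does not involve $y^j$. Let $A(\lambda)$ be the largest $v_\lambda(R)$ among admissible maps, or $0$ if there are none.

The weights $w_{j+1}$ do not depend on $y^j$; this is where the delay is used. An admissible $R$ fits with probability $v_\lambda(R)$. By (6),
$$\mathbb E[\Phi_{j+1}\mid Z_j,\lambda_j=\lambda]\le\eta+\sum_{R\in L_{j+1}\text{ admissible}}w_{j+1}(R)\,v_\lambda(R)\le A(\lambda)+2\theta. \tag{7}$$

To bound $A(\lambda)$, we exclude two small sets of values of $\lambda$.

1. *Values for which some $R$ with $v_\lambda(R)\ge\theta$ is not of the form $Q(\lambda,\cdot)$ with $Q\in L_j$.* Choose one such $R_\lambda$ for each of these values. For two of them, $\lambda\ne\lambda'$, interpolation gives a $Q\in\mathcal Q_j$ with $Q(\lambda,\cdot)=R_\lambda$ and $Q(\lambda',\cdot)=R_{\lambda'}$. When both agreement events occur, the affine maps $g_{j,j}$ and $Q(\cdot,y^j)$ agree at two points and so coincide. Since $Q\notin L_j$, this has probability less than $\eta=\theta^2/2$. By Lemma A.5, there are fewer than $2/\theta$ such values.

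2. *Values for which $Q(\lambda,\cdot)$ is admissible for some $Q\in L_j$ that does not fit at stage $j$.* Such a $Q$ violates equation $s$ of (4) for some $s<j$. Since check $j$ passes, $g_{s,j}$ differs from the honest message computed with $Q$ in place of $P(\lambda_{<j},\cdot)$. Admissibility requires these two polynomials to agree at $\lambda$, which happens for at most $D$ values. In total there are at most $2D/\eta$ such values.

Finally, put
$$\Delta(\lambda)=\sum_{Q\in L_j}\big(v_\lambda(Q(\lambda,\cdot))-w_j(Q)\big).$$
Every summand is nonnegative. Distinct affine maps agree at no more than one point, so $\mathbb E_\lambda\Delta\le2/(\eta|\mathbb F|)$.

Outside the two excluded sets, an admissible $R$ either has $v_\lambda(R)<\theta$ or is the restriction of a fitting $Q\in L_j$. Thus $A(\lambda)\le\Phi_j+\theta+\Delta(\lambda)$ there, and
$$\mathbb E_\lambda A(\lambda)\le\Phi_j+\theta+\frac{2/\theta+2D/\eta+2/\eta}{|\mathbb F|}\le\Phi_j+2\theta .$$
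Together with (7), this completes the proof. □

### A.4 Proof of Theorem 4.4

We reduce from Theorem 4.3, and may assume that $T$ is even.

**Roles.** Let $K_1,K_2$ be a relay. Choose *players* $U\in\partial K_1\setminus K_2$ and $W\in\partial K_2\setminus K_1$, and a *courier* $C\in K_1\cap K_2$. By the definition of the boundary, there are sets $J_1\ni U$ and $J_2\ni W$ in $\mathcal K$, and *auditors* $U^*\in J_1\setminus K_1$ and $W^*\in J_2\setminus K_2$. An agent holding several roles has the product of their states. Neither $K_1$ nor $K_2$ contains both a player and that player's auditor.

**Schedule.** Time is divided as visit 1, block 1, visit 2, block 2, and so on, with one extra step at the end. Visit $i$ is a single step at which $K_1$ is active if $i$ is odd, and $K_2$ is active if $i$ is even, whatever the states.

Each player and the courier holds one bit. A *cell* is a player's bit at one step of a block. It is a fair coin, a *move* set by the player's previous action, or a delivery from the courier. At an odd visit, $U$ still holds its last cell and $C$ copies it. At an even visit, the bit of $C$ becomes the next cell of $W$.

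The cells are laid out as follows. Unused cells are unconstrained moves.

1. In block $t\le T$, the player of round $t$ has coin cells for $q_t$, followed by moves for $a_t$. This player is $U$ for odd $t$ and $W$ for even $t$. These cells are *data cells*.
2. Each data cell is repeated in every later block by a move of the same player, which must equal the previous occurrence.
3. After block $T$, the data of $U$ are sent to $W$, one bit for every two blocks. The last cell of $U$ in an even block must equal the current copy of the bit being sent. Its delivery is a data cell of $W$.
4. In the last block, $W$ has a move for each gate of the circuit. It must agree with the gate's inputs, and the output must be $1$.

These requirements form a list of $L$ clauses, each with at most three literals, where $L$ is polynomial. Each clause concerns one player and at most two consecutive blocks. If all clauses hold, the circuit accepts.

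**Audits.** Each clause has an independent coin that shows heads with probability $1/(2L)$. It is tossed on entering the step of the clause's first cell. If it shows heads and the player's auditor is idle, the auditor takes up that clause. Ties are broken in a fixed order, and the coins are not otherwise recorded.

While $U^*$ holds a clause, $J_1$ is made active whenever the current cell of $U$ satisfies a literal of that clause. The auditor then becomes idle. If all the clause's cells pass without this happening, the auditor enters a state with reward $-1$ for one step. The same rules apply to $W^*$ and $J_2$. No set is active for any other reason. All state spaces have polynomial size, and every transition depends only on the group concerned.

**Completeness.** A question drawn in block $s$ reaches the courier at visit $s+2$ and the other player at visit $s+3$. In block $t$, the player therefore knows $q_1,\dots,q_{t-2}$ and $q_t$. If the game has value $1$, the players can satisfy every clause, and no penalty occurs.

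**Soundness.** Suppose that the game has value at most $1/2$, and fix a deterministic policy. Call the run in which all audit coins show tails the *quiet run*. Its only meetings are the visits. Since $U\notin K_2$ and $W\notin K_1$, questions arrive no earlier than just stated. The quiet run thus defines a strategy for the lagged game. With probability at least $1/2$ over the questions, it violates some clause.

Let $E_c$ be the event that only the coin of clause $c$ shows heads. These events are disjoint and independent of the questions, and each has probability at least $1/(4L)$. We claim that if the quiet run violates $c$, then the run on $E_c$ with the same questions incurs a penalty.

The two runs agree until the first cell of $c$. At that step, only the auditor's state differs. Differences can spread only through meetings. At most one visit occurs between the first and last cells of $c$, and it does not involve both the auditor and the audited player. The other auditor remains idle. By induction on time, the audited player therefore has the same view and cells in both runs. Its literals are all false, so no audit meeting occurs and the penalty is incurred.

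Summing over $c$, every policy is penalized with probability at least $1/(8L)$. Now run $8L\kappa$ copies in sequence, resetting the states between them. Conditioned on all randomness in earlier copies, the policy induces a policy for the current copy. The probability of avoiding every penalty is thus at most $(1-1/(8L))^{8L\kappa}\le e^{-\kappa}$. Inserting idle steps makes the interaction areas as sparse as any desired inverse polynomial.

**PSPACE-hardness.** Every language in PSPACE has a public-coin interactive proof with perfect completeness and soundness error at most $1/2$ [22]. Choose a player and an auditor in any one member of $\mathcal K$. Use a single block and no visits, with cells for the transcript followed by cells for the verifier's gates. The argument above applies unchanged. □

### A.5 Proof of Theorem 4.5

Membership in NEXP is as before. For hardness, we implement the protocol of Appendix A.3 directly. Choose two players $U,W$ in one set $K\in\mathcal K$, and let each audit the other through $K$. There is a single block and there are no visits. Player $W$ is responsible for even indices $s$, and $U$ for odd ones.

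First $W$ draws $y^0$. Then, for $j=1,\dots,n-1$:

1. the players write their messages $g_{s,j}$ for $s<j$;
2. the player responsible for $j$ draws $y^j$ and writes $g_{j,j}$;
3. the shared component draws $\lambda_j$ bit by bit, and the bits are copied into cells of both players.

Next, each player writes a version of $g_{n,n}$. The honest version depends only on the $\lambda_j$, so both can do this. Using gate cells and its own version, each player verifies the checks and equations for its own indices $s$. Finally, both repeat their versions simultaneously, with clauses enforcing the repetition. If their bits differ, $K$ becomes active and a penalty is incurred.

If a tiling exists, honest play is never penalized. Suppose there is none. In the quiet run, no meeting precedes the final comparison, so (5) holds, taking $g_{n,n}$ to be the version written by $W$. With probability at least $1/2$, the quiet run therefore has a mismatch or violates a clause.

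If it has a mismatch, a penalty occurs whenever all audit coins show tails, which has probability at least $1/2$. If it has no mismatch and violates $c$, then on $E_c$ either a mismatch occurs or the audit succeeds as in Appendix A.4. A penalty thus has probability at least $1/(8L)$, and repetition completes the proof. □
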